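# Nearly Tight Bounds for Deterministic Newton-System Algorithms for Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study deterministic algorithms for monotone linear complementarity problems that access the matrix only by solving Newton systems, with diagonal scalings and right-hand sides of their own choice. In the worst case, every such algorithm needs $\Omega(\sqrt n)$ systems to reduce the gap of a feasible central point by a fixed factor. It needs $\Omega(\min\{\sqrt n\log(1/\epsilon),n\}/\log n)$ systems to reduce the gap by a small factor $\epsilon$. The same holds for linear programs. Both bounds are tight in this model, the second up to a factor $\log n$. We also treat warm starts. If a change of the data moves the central point by a divergence $\Psi$ between a constant and $n$, then $\Theta(\sqrt\Psi)$ systems are necessary in the worst case, and sufficient, to recenter. For larger $\Psi$, our bounds differ by a factor $O(\log n)$.

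## 1 Introduction

Let $M$ be an $n\times n$ positive semidefinite matrix, not necessarily symmetric, and let $h\in\mathbb R^n$. The monotone linear complementarity problem asks for vectors $x,y$ with

$$y=Mx+h,\qquad (x,y)\ge 0,\qquad x^Ty=0. \tag{1}$$

Interior-point methods work on (1) through linear systems of the form

$$\begin{bmatrix}M&-I\\ Y&X\end{bmatrix}\begin{bmatrix}\Delta x\\ \Delta y\end{bmatrix}=\begin{bmatrix}r\\ s\end{bmatrix}, \tag{2}$$

where $X$ and $Y$ are nonnegative diagonal matrices. We call a nonsingular system (2) a *Newton system*.

Wright [20], building on Zhang [22], gave an infeasible-interior-point method that computes at most two Newton steps per iteration. It is polynomial from a suitable starting point. Under strict feasibility and strict complementarity, its "fast" steps eventually converge with Q-order two. One of his reasons for allowing infeasible iterates is that a point taken from a nearby problem can then serve as a warm start. This raises two questions. How much can fast steps, or any other use of (2), save in the worst case? And how much does a warm start save?

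From a feasible central point, $O(\sqrt n\log(1/\epsilon))$ systems reduce the gap by the factor $\epsilon$ (Renegar [17]; Kojima, Mizuno, and Yoshise [8]). Improving the factor $\sqrt n$ is a well-known open problem; see [11]. For $\ell_1$ and $\ell_\infty$ regression to constant accuracy, about $n^{1/3}$ systems of this type suffice [6].

The lower bounds known to us restrict the trajectory of the algorithm. Todd and Ye [19] proved an $\Omega(n^{1/3})$ bound for a class of long-step methods, and Nesterov and Todd [15] treated short-step methods. Deza, Nematollahi, and Terlaky [5] constructed central paths with nearly $\sqrt n$ sharp turns. Allamigeon et al. [1, 2] showed that methods confined to neighborhoods of central paths are not strongly polynomial. None of these results applies to an algorithm that may choose $X,Y,r,s$ freely and combine all of its earlier steps.

Our main result applies to every deterministic algorithm whose only access to $M$ is through (2). There is an absolute constant $c>0$ such that, for large $n$ and $\epsilon\le1/300$, reaching accuracy $\epsilon$ requires more than

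$$N(n,\epsilon)=c\,\min\left\{\sqrt n\left(1+\frac{\log(1/\epsilon)}{\log n}\right),\ \frac n{\log n}\right\} \tag{3}$$

systems in the worst case. This holds although the algorithm is given a feasible central point and may return an infeasible point. Since $n$ systems determine $M$, the bound (3) is optimal up to a factor $O(\log n)$. For fixed $\epsilon$ it is optimal up to a constant.

For warm starts, Yıldırım and Wright [21] gave conditions under which a perturbation can be absorbed in one step. We consider perturbations of any size, measured by the divergence $\Psi$ that Permenter [16] uses to analyze Newton's method in logarithmic variables. For strictly feasible problems, we give an infeasible-interior-point algorithm that recenters after $O(\min\{1+\sqrt\Psi,\ \sqrt n\log(2+\Psi/n)\})$ systems. We also prove a lower bound that matches the best possible count up to a constant for $\Psi\le n$, and up to $O(\log n)$ beyond.

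The lower bounds count right-hand sides, not factorizations, and arithmetic is exact. They say nothing about randomized algorithms such as that of Lee and Sidford [10], or about algorithms that work with the entries of the matrix, such as [23].

The proof uses a resisting oracle, in the manner of Nemirovsky [13]. The reweighting in Lemma 3.2 follows an idea of Cohen et al. [3]. The freezing of coordinates in Lemma 3.3 is borrowed from discrepancy theory [12], and the sampling estimate in Lemma 3.4 follows Talagrand [18] and Cohen and Peng [4]. The upper bound estimates the length of a path, as in [14, 15].

Section 2 describes the model and the adversary, and Section 3 contains the lemmas that the adversary needs. The lower bounds are proved in Section 4. Warm starts are the subject of Section 5.

We write $e$ for the vector of ones, $e_i$ for the unit vectors, and $\|\cdot\|$ for the Euclidean norm. Products, quotients, logarithms, and inequalities of vectors are componentwise. In Sections 2–4, $n$ is at least a sufficiently large absolute constant $n_0$.

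## 2 The Model and the Adversary

An *algorithm* for (1) receives $h$ but not $M$. It repeatedly chooses $X,Y,r,s$ as a deterministic function of what it has seen, and is told the solution of (2). All other computation is free. The choice $X=0$, $Y=I$ gives a product with $M$, so residuals can be evaluated. An *$\epsilon$-solution* of (1) is a pair with

$$(x,y)\ge0,\qquad x^Ty\le n\epsilon,\qquad \|y-Mx-h\|\le\epsilon.$$

The hard instances come from linear programs. For a subspace $V\subseteq\mathbb R^n$, consider

$$x\in e+V,\qquad y\in e+V^\perp,\qquad (x,y)\ge0,\qquad x^Ty=0. \tag{4}$$

If $V=\ker A$, these are the optimality conditions for $\min\{e^Tx: Ax=Ae,\ x\ge0\}$. The pair $(e,e)$ is feasible and central. An *$\epsilon$-solution* of (4) is a pair $(x,y)\ge0$ with $x^Ty\le n\epsilon$ such that $x$ and $y$ are within distance $2\epsilon$ of $e+V$ and $e+V^\perp$, respectively.

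A *query* is a pair $(W,g)$, where $W$ is a positive diagonal matrix and $g\in\mathbb R^n$. Its *answer for $V$* is the unique decomposition

$$g=v+Wq,\qquad v\in V,\quad q\in V^\perp.$$

An interior-point Newton system for (4) has the form $\Delta x\in r+V$, $\Delta y\in r'+V^\perp$, $Y\Delta x+X\Delta y=s$. It amounts to one query, with $W=Y^{-1}X$.

The adversary answers queries about a subspace that it has not yet chosen. Its *state* $(P,Q,x,y)$ consists of two subspaces and two positive vectors, the *witnesses*, such that

$$P\perp Q,\qquad x\perp Q,\qquad y\perp P.$$

A *completion* is a subspace $S$ with $P\subseteq S\subseteq Q^\perp$. A query is *settled* if $g\in P+WQ$; its answer is then the same for all completions. Some completions contain the positive vector $x$, while others are orthogonal to the positive vector $y$. The adversary's aim is to keep both possibilities open.

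We call a state *fresh* if $x^Ty\le5n$ and there is a set $U$ of at least $n/5$ indices such that, for all $i\in U$, $q\in Q$, and $v\in P$,

$$x_iy_i=1,\qquad x_i|q_i|\le\frac1n\sum_{j\notin U}x_j|q_j|,\qquad y_i|v_i|\le\frac1n\sum_{j\notin U}y_j|v_j|. \tag{5}$$

In a fresh state, the earlier answers place almost no constraint on the coordinates in $U$.

For the initial state, put $\sigma=\sqrt{n/8}$, $\tau_0=n/(2\sigma-1)$, and

$$a=\tfrac12e+\sigma(e_1-e_2),\qquad b=\tfrac12e-\sigma(e_1-e_2).$$

Then $a+b=e$, $a\perp b$, and $\|a\|^2=\|b\|^2=n/2$. Set

$$P=\mathbb Ra,\qquad Q=\mathbb Rb,\qquad x=e+\tau_0e_1,\qquad y=e+\tau_0e_2. \tag{6}$$

This is a state, since $\tau_0(\sigma-\frac12)=n/2$. It is fresh with $U=\{3,\dots,n\}$, since $x_1|b_1|=y_2|a_2|\ge n/2$. The adversary proceeds as follows.

> Start from (6), and let $T=\lfloor\sqrt n/15000\rfloor$;
>
> **for** $j=0,1,2,\dots$
>
> &emsp;**if** $j>0$ **then** change the witnesses to make the state fresh (Lemma 3.4);
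>
> &emsp;settle the next $T$ queries (Lemma 3.3);
>
> **end for**.

Each query imposes one more linear equation on each witness. The adversary satisfies these equations by multiplying one entry of $x$, and a different entry of $y$, by about $\sqrt n$. Small changes to the other entries preserve the earlier equations. This can be done about $\sqrt n$ times. After that, a change of the witnesses by polynomial factors lets a fraction of the coordinates absorb all the accumulated equations, and the process starts again.

## 3 Technical Results

We use the Hahn–Banach theorem in the following form.

**(HB)** Let $Z\subseteq\mathbb R^n$ be a subspace and let $w\ge0$. If $|f^Tz|\le\sum_jw_j|z_j|$ for all $z\in Z$, then $f+\rho\perp Z$ for some $\rho$ with $|\rho|\le w$.

The first lemma says how far the witnesses must move to settle one query. The bound does not depend on $W$.

**Lemma 3.1** *Let $(P,Q,x,y)$ be a state with $\dim P+\dim Q\le n-3$, and let $(W,g)$ be a query. There are subspaces $Z,Z'$ of dimension at most two with the following property. Suppose that $u_1,u_2\perp Q+Z$ and $w_1,w_2\perp P+Z'$, and that for some $G\ge x^Ty$,*

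$$u_1^Tw_1\ge2G,\qquad u_2^Tw_2\ge2G,$$

$$|(x+u_i)^T(y+w_j)|\le G\quad\text{for }(i,j)=(1,2),(2,1).$$

*Then, for one of these two pairs $(i,j)$, there are orthogonal subspaces $P^+\supseteq P$ and $Q^+\supseteq Q$, each larger by at most one dimension, such that*

$$g\in P^++WQ^+,\qquad x+u_i\perp Q^+,\qquad y+w_j\perp P^+.$$

*Proof.* Multiply $P,x,u_1,u_2,g$ by $W^{-1/2}$ and $Q,y,w_1,w_2$ by $W^{1/2}$. This preserves all inner products between the two groups, so we may assume that $W=I$.

Let a bar denote orthogonal projection onto $E=(P+Q)^\perp$. If $u\perp Q$ and $w\perp P$, then $u^Tw=\bar u^T\bar w$. If $\bar g=0$, the query is already settled, so we may normalize to $\|\bar g\|=1$. Define $Z=\mathrm{span}\{\bar g,\bar x\}$ and $Z'=\mathrm{span}\{\bar g,\bar y\}$.

By hypothesis, $\|\bar u_1\|\|\bar w_1\|\|\bar u_2\|\|\bar w_2\|\ge4G^2$. Hence $\|\bar u_i\|\|\bar w_j\|\ge2G$ for one of the two pairs $(i,j)$. Put

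$$\xi=\bar x+\bar u_i,\qquad \eta=\bar y+\bar w_j,\qquad \alpha=\bar g^T\xi=\bar g^T\bar x,\qquad \beta=\bar g^T\eta=\bar g^T\bar y.$$

Then $\|\xi\|^2-\alpha^2=\|\bar x-\alpha\bar g\|^2+\|\bar u_i\|^2$, and similarly for $\eta$. Applying the Cauchy–Schwarz inequality twice gives

$$\begin{aligned}(\|\xi\|^2-\alpha^2)^{1/2}(\|\eta\|^2-\beta^2)^{1/2}&\ge\|\bar x-\alpha\bar g\|\,\|\bar y-\beta\bar g\|+\|\bar u_i\|\,\|\bar w_j\|\\&\ge|x^Ty-\alpha\beta|+2G\ \ge\ |\xi^T\eta+\alpha\beta|.\end{aligned}$$

Therefore, for all real $\lambda,\lambda'$,

$$\|\lambda\xi+\lambda'\eta\|^2-(\lambda\alpha-\lambda'\beta)^2=\lambda^2(\|\xi\|^2-\alpha^2)+\lambda'^2(\|\eta\|^2-\beta^2)+2\lambda\lambda'(\xi^T\eta+\alpha\beta)\ge0.$$

So $\lambda\xi+\lambda'\eta\mapsto\lambda\alpha-\lambda'\beta$ is a well-defined functional of norm at most one. Since $\dim E\ge3$, there is a unit vector $s\in E$ with $s^T\xi=\alpha$ and $s^T\eta=-\beta$.

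Let $v=(\bar g+s)/2$ and $q=(\bar g-s)/2$. Then $v+q=\bar g$, $v\perp q$, $q\perp\xi$, and $v\perp\eta$. Take $P^+=P+\mathbb Rv$ and $Q^+=Q+\mathbb Rq$. ∎

The moves will be vectors that have one large entry and satisfy given linear equations.

**Lemma 3.2** *Let $Z\subseteq\mathbb R^I$ be a subspace of dimension at most $k$, and let $0<\alpha\le1/2$. For all but at most $k/\alpha$ indices $i\in I$, there is a vector $d\perp Z$ with*

$$\tfrac12\le d_i\le1,\qquad \max_{j\ne i}|d_j|\le\alpha,\qquad \sum_{j\ne i}d_j^2\le\alpha.$$

*Proof.* We may assume that $Z\neq\{0\}$. Let the columns of $B$ be a basis of $Z$. Choose $\gamma\in[\alpha,1]^I$ to maximize

$$\alpha\sum_j\log\gamma_j-\log\det(B^T\Gamma B),\qquad \Gamma=\mathrm{diag}(\gamma).$$

Let $\Pi$ be the orthogonal projector onto $\Gamma^{1/2}Z$. The derivative of the objective with respect to $\log\gamma_j$ is $\alpha-\Pi_{jj}$. Hence $\gamma_j>\alpha$ implies $\Pi_{jj}\le\alpha$, and so $\gamma_j\Pi_{jj}\le\alpha$ for every $j$. Also, $\Pi_{ii}<\alpha$ implies $\gamma_i=1$.

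Since the trace of $\Pi$ is at most $k$, all but $k/\alpha$ indices have $\Pi_{ii}<\alpha$. For such an $i$, put $d=\Gamma^{1/2}(I-\Pi)e_i$. Then $d\perp Z$ and $d_i=1-\Pi_{ii}$. For $j\ne i$ we have $|d_j|\le(\gamma_j\Pi_{jj}\Pi_{ii})^{1/2}\le\alpha$. Finally, $\sum_{j\ne i}d_j^2\le\sum_j\Pi_{ji}^2=\Pi_{ii}$. ∎

We combine these two lemmas to carry out one phase.

**Lemma 3.3** *Let $(P,Q,x,y)$ be fresh, with $\dim P+\dim Q\le n/2$. The adversary can settle $T$ adaptively chosen queries, enlarging each subspace by at most one dimension per query. Throughout, its witnesses $x',y'$ satisfy $x'^Ty'\le16n$ and*

$$x'\ge x/4,\qquad x'_j\le2x_j\quad(j\notin U),\qquad \sum_{i\in U}x'_i/x_i\le2n,$$

*and the same bounds hold for $y'$ relative to $y$.*

*Proof.* Put $\tau=15\sqrt n$ and $\alpha=1/(4\tau)$, so that $T\tau\le n/1000$. By (5) and (HB), for each $i\in U$ there is a vector $f_i\perp Q$ that agrees with $x_ie_i$ on $U$ and satisfies $|(f_i)_j|\le x_j/n$ for $j\notin U$. Define $f'_i\perp P$ in the same way from $y$. The witnesses will be

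$$x'=x+\sum_{i\in U}p_if_i,\qquad y'=y+\sum_{i\in U}p'_if'_i,$$

with $p=p'=0$ at first. After $t$ queries we require the following.

(a) All entries of $p$ and $p'$ lie in $[-\frac12,\tau+1]$. At most $t$ entries of each vector exceed $\frac12$, and no index has both $p_i>\frac12$ and $p_i'>\frac12$.

(b) $\sum_i\min\{p_i^2,\frac1{16}\}\le t\tau$, and likewise for $p'$.

Property (a) implies the stated bounds. Indeed, $\|p\|_1\le n/2+T(\tau+1)\le3n/4$. Thus $x'_j/x_j\in[\frac14,\frac74]$ off $U$, while $x'_i/x_i=1+p_i$ on $U$. The same is true for $y'$, and so

$$x'^Ty'\le\tfrac{49}{16}\,x^Ty+3T(\tau+2)\le16n.$$

Now let $t<T$, and consider the next query. Let $Z,Z'$ be given by Lemma 3.1 for the current state, and let

$$I=\{i\in U:\ |p_i|\le\tfrac14,\ |p'_i|\le\tfrac14\}.$$

By (b), $|I|\ge n/5-32n/1000$.

On a vector $d\in\mathbb R^I$ we impose the conditions that $\sum_jd_jf_j$ be orthogonal to $Z$ and to the current $Q$, and that $\sum_{j\in I}d_jp_j=0$. Each $f_j$ is orthogonal to the original $Q$, so these are at most $t+3$ linear equations. We impose the corresponding equations on a vector $d'$, using $f'_j$, $Z'$, $P$, and $p'$.

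Lemma 3.2, applied to both systems, excludes at most $8(T+2)\tau\le16n/1000$ indices. So there are two distinct indices $i_1,i_2\in I$ that are admissible for both. For $l=1,2$, let $d^l$ and $d'^l$ be the resulting vectors with large entry at $i_l$, and put

$$u_l=\tau\sum_jd^l_jf_j,\qquad w_l=\tau\sum_jd'^l_jf'_j.$$

The coordinates in $U$ contribute at least $\tau^2(\frac14-\alpha)$ to $u_l^Tw_l$. Since $\|d^l\|_1$ and $\|d'^l\|_1$ are at most $1+\sqrt{n\alpha}$, the other coordinates contribute at most

$$\tau^2(1+\sqrt{n\alpha})^2\,x^Ty/n^2\le10\tau^2(1/n+\alpha)$$

in absolute value. Hence $u_l^Tw_l\ge\tau^2/5\ge32n$.

Consider either of the updates

$$(p,p')\leftarrow(p+\tau d^1,\ p'+\tau d'^2)\qquad\text{or}\qquad(p,p')\leftarrow(p+\tau d^2,\ p'+\tau d'^1).$$

Only entries in $I$ change. Apart from the two large entries, which have different indices, each changes by at most $\tau\alpha=\frac14$. So (a) holds for $t+1$.

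Let $d$ be the vector used for $p$, and let $i$ be the index of its large entry. Since $\sum_{j\in I}d_jp_j=0$,

$$\sum_{j\in I\setminus\{i\}}(p_j+\tau d_j)^2\le\sum_{j\in I}p_j^2-2\tau p_id_i+\tau^2\alpha\le\sum_{j\in I}p_j^2+\tfrac34\tau.$$

The index $i$ adds at most $\frac1{16}$ to the sum in (b). The same applies to $p'$, so (b) holds for $t+1$ too.

Both updates therefore give positive vectors whose inner product is at most $16n$. Lemma 3.1, with $G=16n$, settles the query for one of them. ∎

The last lemma prepares the next phase. It is essential here that $P$ and $Q$ may have dimension far above $\sqrt n$.

**Lemma 3.4** *Let $(P,Q,x^\circ,y^\circ)$ be a state with*

$$\dim P+\dim Q\le10^{-7}n/\log(2n),\qquad (x^\circ)^Ty^\circ\le16n,$$

*whose witnesses have entries in $[1/R,R]$. Then there is a fresh state $(P,Q,\hat x,\hat y)$ whose witnesses have entries in $[1/R',R']$, where $R'=432n^4R$.*

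*Proof.* Put $K=3n$ and $\alpha=10^{-6}/\log(2n)$. The proof has three steps. We first make the products $x_iy_i$ very small on all coordinates that are individually important for $P$ or $Q$. We then split the remaining coordinates at random into three classes. Finally, we let two of the classes carry the equations.

*Step 1.* The set $\{x\in x^\circ+P:\ x\ge0\}$ is compact, because $(y^\circ)^Tx$ is constant on it. For $\omega\in[K^{-2},1]^n$, let $x$ maximize $\sum_i\omega_i\log x_i$ over this set, and let $y=\omega/x$. These vectors are positive and depend continuously on $\omega$. We have $x\perp Q$ because $P\perp Q$, and $y\perp P$ by optimality. Moreover,

$$(y^\circ)^Tx=(y^\circ)^Tx^\circ\le16n,\qquad (x^\circ)^Ty=x^Ty\le n.$$

Together with $xy=\omega$, this shows that

$$\frac1{16nK^2R}\le x_i,\ y_i\le16nR. \tag{7}$$

We choose $\omega$ by a fixed-point argument. For $\lambda\in[0,2]^n$, define

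$$\omega_i=\begin{cases}1,&\lambda_i\le\alpha,\\ K^{-2},&\lambda_i\ge2\alpha,\end{cases}\qquad\qquad \gamma_i=\begin{cases}1,&\lambda_i\le2\alpha,\\ \alpha,&\lambda_i\ge3\alpha,\end{cases}$$

with linear interpolation in between. Let $X,Y,\Gamma$ be the diagonal matrices of $x,y,\gamma$. Let $\Pi$ and $\Pi'$ be the orthogonal projectors onto $\Gamma^{1/2}XQ$ and $\Gamma^{1/2}YP$.

The map $\lambda\mapsto(\Pi_{ii}+\Pi'_{ii})_i$ is a continuous map of $[0,2]^n$ into itself. By Brouwer's theorem it has a fixed point, which we use from now on. Then $\gamma_i\lambda_i\le3\alpha$ for all $i$, and $\sum_i\lambda_i\le\alpha n/10$. Define

$$J=\{i:\lambda_i>2\alpha\},\qquad L=\{i:\lambda_i\le\alpha\}.$$

We have $\omega_i=K^{-2}$ on $J$, $\gamma_i=1$ off $J$, $\omega_i=1$ on $L$, and $|L|\ge0.9n$.

*Step 2.* Assign each index outside $J$, independently and uniformly, to one of three sets $A,B,D$. Let $\xi_i$ equal $1$ on $J$, $3$ on $A$, and $0$ elsewhere. Define $\xi'$ in the same way with $B$ in place of $A$. We claim that for some assignment, $|D\cap L|\ge n/5$ and

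$$\Big|\sum_i(\xi_i-1)z_i\Big|\le\tfrac14\|z\|_1,\qquad \Big|\sum_i(\xi_i-1)|z_i|\Big|\le\tfrac14\|z\|_1\qquad(z\in XQ), \tag{8}$$

and (8) also holds for $\xi'$ and $z\in YP$.

Let $\varepsilon_i$ be independent random signs for $i\notin J$, and let $\varepsilon_i=0$ on $J$. We use the contraction principle [9, Theorem 4.12]: if the functions $\psi_i$ are 1-Lipschitz and vanish at zero, then over any bounded set of vectors $z$,

$$\mathbb E\sup_z\Big|\sum_i\varepsilon_i\psi_i(z_i)\Big|\le2\,\mathbb E\sup_z|\varepsilon^Tz|.$$

Let $z$ range over the vectors in $XQ$ with $\|z\|_1\le1$, and let $\varphi(t)$ be either $t$ or $|t|$. Symmetrization, followed by the contraction principle with $\psi_i=\xi_i\varphi/3$, gives

$$\mathbb E\sup_z\Big|\sum_i(\xi_i-1)\varphi(z_i)\Big|\le2\,\mathbb E\sup_z\Big|\sum_i\varepsilon_i\xi_i\varphi(z_i)\Big|\le12\,\mathbb E\sup_z|\varepsilon^Tz|.$$

Since $\gamma_i=1$ off $J$,

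$$|\varepsilon^Tz|=|\varepsilon^T\Pi\,\Gamma^{1/2}z|\le\|\Gamma^{1/2}\Pi\varepsilon\|_\infty.$$

The $j$th entry of $\Gamma^{1/2}\Pi\varepsilon$ is a sum of random signs with variance at most $\gamma_j\Pi_{jj}\le3\alpha$. The expected maximum modulus is therefore at most $\sqrt{6\alpha\log(2n)}$.

It follows that each of the four suprema in the claim has expectation at most $12\sqrt{6\cdot10^{-6}}<0.03$. By Markov's inequality, their sum is at most $\frac14$ with probability above $\frac12$. Also, $|D\cap L|\ge n/5$ with probability tending to one. This proves the claim.

*Step 3.* Let $\chi_i$ equal $K^{-1}$ on $D$, $K^{-2}$ on $B$, and $0$ elsewhere. Every $z\in XQ$ has $e^Tz=0$, since $x\perp Q$. By (8),

$$\|z\|_1\le\tfrac43\sum_i\xi_i|z_i|,\qquad |(\xi+\chi)^Tz|\le\Big(\frac14+\frac1K\Big)\|z\|_1\le\tfrac12\sum_i\xi_i|z_i|. \tag{9}$$

By (HB), there is a vector $\rho$ with $|\rho|\le\xi/2$ such that $\xi+\chi+\rho\perp XQ$. Then

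$$\hat x=Kx(\xi+\chi+\rho)$$

is positive and orthogonal to $Q$. Define $\hat y\perp P$ in the same way, with the roles of $A$ and $B$ exchanged.

The product $\hat x_i\hat y_i$ is at most $9/4$ on $J$, at most $9/2$ on $A\cup B$, and equal to $\omega_i$ on $D$. So $\hat x^T\hat y\le5n$, and $\hat x_i\hat y_i=1$ on $U=D\cap L$. For $i\in U$ and $q\in Q$, the first inequality in (9) with $z=Xq$ gives

$$\hat x_i|q_i|=|z_i|\le\tfrac43\sum_j\xi_j|z_j|\le\frac8{3K}\sum_{j\notin U}\hat x_j|q_j|.$$

The same holds for $\hat y$ and $P$, so (5) is satisfied. The ratios $\hat x_i/x_i$ and $\hat y_i/y_i$ lie in $[1/K,\,9K/2]$, so (7) gives the range $R'=16nK^3R$. ∎

## 4 Lower Bounds and the Limits of Superlinear Convergence

We measure the quality of a witness by

$$\kappa(x)=\frac{n\min_ix_i}{\|x\|_1}\in(0,1].$$

The next lemma fixes the constant $c$ in (3).

**Lemma 4.1** *If $c$ is small enough, the following holds for all $0<\epsilon\le1/300$. The adversary can settle any $k\le3N(n,\epsilon)$ adaptively chosen queries and end with*

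$$\dim P,\ \dim Q\le k+1,\qquad \kappa(x),\ \kappa(y)>24\epsilon.$$

*Proof.* Let $j=\lfloor\log(1/\epsilon)/(17\log n)\rfloor$. For small $c$ we have $k\le(j+1)T$ and $2k+2\le10^{-7}n/\log(2n)$. So Lemmas 3.3 and 3.4 apply throughout, and $j+1$ phases suffice.

During the first phase, Lemma 3.3 and (6) show that each witness has entries at least $\frac14$ and sum at most $3n$. Thus $\kappa\ge1/12>24\epsilon$, which settles the case $j=0$. It also shows that the entries lie in $[1/R,R]$ with $R=n^2$.

Each later phase multiplies $R$ by at most $432n^4\cdot2n\le n^6$. For $j\ge1$ we therefore have

$$\kappa\ge R^{-2}\ge n^{-12j-4}\ge n^{-16j}\ge n^j\epsilon>24\epsilon.\qquad∎$$

We first treat linear programs. The parameter $m$ below is the number of equality constraints.

**Theorem 4.2** *Let $n\ge n_0$, $0<\epsilon\le1/300$, and $k\le N(n,\epsilon)$, and let $m$ be an integer with $3k+2\le m\le n-3k-2$. For every deterministic algorithm that makes at most $k$ queries, there is a subspace $V$ of codimension $m$, with $b\in V$ and $a\in V^\perp$, for which the algorithm does not return an $\epsilon$-solution of (4).*

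*Proof.* To each completion $S$ we attach the subspace

$$V(S)=(S\cap a^\perp)+\mathbb Rb,\qquad\text{so that}\qquad V(S)^\perp=(S^\perp\cap b^\perp)+\mathbb Ra.$$

It has the same dimension as $S$.

When the algorithm asks $(W,g)$, the adversary settles the three queries $(W,g)$, $(W,b)$, and $(W,Wa)$. This determines the answer for $V(S)$. To see this, write that answer, for some completion $S$, as

$$g=(v+tb)+W(q+t'a),\qquad v\in S\cap a^\perp,\quad q\in S^\perp\cap b^\perp.$$

Then $v+Wq=g-tb-t'Wa\in P+WQ$. Uniqueness of the answer for $S$ gives $v\in P$ and $q\in Q$. So the same decomposition is the answer for $V(S')$, for every completion $S'$ of this or any later state.

Let $(x,y)$ be the output and $(P,Q,\hat x,\hat y)$ the final state. By Lemma 4.1,

$$\kappa:=\min\{\kappa(\hat x),\kappa(\hat y)\}>24\epsilon.$$

The dimension bounds allow us to choose completions $S_1$ and $S_2$ of codimension $m$ with $\hat x\in S_1$ and $\hat y\perp S_2$. The algorithm behaves identically on $V(S_1)$ and $V(S_2)$. Suppose that $(x,y)$ is an $\epsilon$-solution for both, and put $m_x=e^Tx/n$ and $m_y=e^Ty/n$.

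Using $V(S_2)$, write

$$x=a+tb+v+f,\qquad v\in S_2\cap a^\perp,\quad \|f\|\le2\epsilon.$$

The vector $\hat y$ is orthogonal to $a$ and $v$, and $\hat y^Tb=\hat y^Te=\|\hat y\|_1$. Since $x\ge0$,

$$\kappa\, m_x\|\hat y\|_1\le\hat y^Tx\le(t+2\epsilon)\|\hat y\|_1.$$

Also $v\perp e$, so $2m_x=1+t+2e^Tf/n\ge1+t-\epsilon$. Hence $(2-\kappa)m_x\ge1-3\epsilon$, which gives

$$m_x\ge\tfrac12+\tfrac14\kappa-3\epsilon.$$

The symmetric argument with $S_1$ and $\hat x$ gives the same bound for $m_y$.

On the other hand, in either instance there are $f,f'$ of norm at most $2\epsilon$ with $(x-f-e)^T(y-f'-e)=0$. Expanding, we find

$$e^T(x+y)\le n+n\epsilon+2\epsilon\big(e^T(x+y)+2\sqrt n\big)+4\epsilon^2.$$

Thus $(1-2\epsilon)(m_x+m_y)\le1+3\epsilon$. The lower bounds on $m_x$ and $m_y$ now yield $1+\kappa/2-9\epsilon\le1+3\epsilon$. So $\kappa\le24\epsilon$, a contradiction. ∎

In particular, linear programs with $m\le n/2$ constraints require $\Omega(\min\{m,\sqrt n\})$ queries in the worst case, even for fixed $\epsilon$. By comparison, the randomized method of Lee and Sidford [10] takes $\tilde O(\sqrt m)$ iterations per digit.

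We now return to the form (1). The hard instances can be taken to be strictly convex quadratic programs.

**Theorem 4.3** *Let $n\ge n_0$, $0<\epsilon\le1/300$, and $\delta=\epsilon^2/(3n)$. For every deterministic algorithm that solves at most $N(n,\epsilon)$ Newton systems, there is an instance of (1) on which it does not return an $\epsilon$-solution. In this instance, $M$ is symmetric with eigenvalues $\delta$ and $1/\delta$, and $(e,e)$ is feasible.*

*Proof.* For a subspace $V$ as in Theorem 4.2, with $m=\lfloor n/2\rfloor$, let $M$ act as $\delta$ on $V$ and as $1/\delta$ on $V^\perp$. Put

$$h=e-Me=e-\delta b-a/\delta.$$

This vector does not depend on $V$.

Write $\Delta x=v+\delta q$ with $v\in V$ and $q\in V^\perp$, so that $M\Delta x=\delta v+q$. Then (2) reduces to

$$(Y+\delta X)v+(\delta Y+X)q=s+Xr.$$

Nonsingularity of (2) forces $X+Y$ to have a positive diagonal. So both diagonal coefficients are positive, and one query solves (2).

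By Theorem 4.2, it remains to show that an $\epsilon$-solution $(x,y)$ of (1) is an $\epsilon$-solution of (4). Write

$$x-e=v+\delta q,\qquad y-e=\delta v+q+f,\qquad v\in V,\quad q\in V^\perp,\quad \|f\|\le\epsilon.$$

Since $(x,y)\ge0$ and $|x^Tf|\le e^Tx$,

$$\delta(\|v\|^2+\|q\|^2)=(x-e)^T(y-e-f)\le n\epsilon+n+\sqrt n\,\epsilon\le3n.$$

Hence $\delta\|v\|$ and $\delta\|q\|$ are at most $\epsilon$. So $x$ is within $\epsilon$ of $e+V$, and $y$ is within $2\epsilon$ of $e+V^\perp$. ∎

From the point $(e,e)$, the method of [8] finds an $\epsilon$-solution with $O(\sqrt n\log(1/\epsilon))$ systems. Alternatively, $n$ products reveal $M$. The worst-case number of systems in our model is therefore $\Theta(\sqrt n)$ for each fixed $\epsilon\le1/300$. In general, it is within a factor $O(\log n)$ of $\min\{\sqrt n\log(1/\epsilon),\,n\}$.

Theorem 4.3 also limits what fast steps can do for the merit function $\phi(x,y)=x^Ty+\|y-Mx-h\|$ of [20].

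**Corollary 4.4** *Let $n\ge n_0$ and $k\le cn/\log n$. For every deterministic algorithm with nonnegative iterates, there is an instance of (1), with $(e,e)$ feasible, on which the iterate held after $k$ Newton systems satisfies*

$$\phi(x,y)>\frac1{300}\exp\left(-\frac{k\log n}{c\sqrt n}\right).$$

*Proof.* Let $\epsilon$ be the right-hand side. Then $k\le N(n,\epsilon)$, and any nonnegative pair with $\phi\le\epsilon$ is an $\epsilon$-solution. ∎

So whatever the asymptotic order of convergence, the worst-case error bound stays linear for the first $cn/\log n$ systems.

## 5 Warm Starts

In this section, (1) is assumed to have a strictly feasible point. We use the following fact from [7]. If the set $\{(x,y)>0:\ y=Mx+\tilde h\}$ is nonempty, then $(x,y)\mapsto xy$ maps it diffeomorphically onto the positive orthant.

The algorithm is given a pair $(x^0,y^0)>0$ with $x^0y^0=\mu_0e$, which need not be feasible. Let $(x^c,y^c)$ be the feasible pair with $x^cy^c=\mu_0e$, and define

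$$\Psi=\sum_i\left(\frac{x^c_i}{x^0_i}+\frac{x^0_i}{x^c_i}-2\right)=\frac{(x^0-x^c)^T(y^c-y^0)}{\mu_0}.$$

If the starting point is feasible for a previous vector $h^0$ and the same $M$, then $\Psi\le(x^0-x^c)^T(h-h^0)/\mu_0$. To *recenter* means to find a feasible pair $(x,y)>0$ with $\|xy-\mu_0e\|\le\mu_0/4$.

For the upper bound, we rescale diagonally so that $x^0=y^0=e$ and $\mu_0=1$. This preserves monotonicity, Newton systems, and $\Psi$. We write

$$z=(x,y),\qquad z^0=(e,e),\qquad [z,\tilde z]=x^T\tilde y+\tilde x^Ty.$$

Then $\|z^c\|_1=2n+\Psi$, and $[\Delta,\Delta]\ge0$ whenever $\Delta=(\Delta x,M\Delta x)$. For such a $\Delta$, and any $z>0$, the inequality $\Delta x^T\Delta y\ge0$ gives the standard estimate

$$\|\Delta/z\|\le\frac{\|y\,\Delta x+x\,\Delta y\|}{\min_ix_iy_i}. \tag{10}$$

Fix $\rho\ge1$, and put $r^0=\rho(e-Me)-h$ and $\mu(\nu)=1+\nu(\rho^2-1)$. For $\nu\in[0,1]$, let $z(\nu)>0$ solve

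$$y-Mx-h=\nu r^0,\qquad xy=\mu(\nu)e.$$

This point exists because $\nu\rho z^0+(1-\nu)z^c$ is positive and satisfies the first equation. The path is smooth, and it runs from $z(1)=\rho z^0$ to $z(0)=z^c$. Its length is

$$\ell(\rho)=\int_0^1\|z'(\nu)/z(\nu)\|\,d\nu.$$

We follow the path by solving two systems with a common matrix at each iteration.

> Given $\rho\ge1$, set $\theta=1/20$, $z\leftarrow\rho z^0$, $\nu\leftarrow1$;
>
> **while** $\nu>0$
>
> &emsp;with $X=\mathrm{diag}(x)$ and $Y=\mathrm{diag}(y)$,
>
> &emsp;&emsp;solve (2) for $(r,s)=(0,\ \mu(\nu)e-xy)$ to obtain $\Delta^c$;
>
> &emsp;&emsp;solve (2) for $(r,s)=(r^0,\ -(\rho^2-1)e)$ to obtain $\Delta^f$;
>
> &emsp;$t\leftarrow\min\{\nu,\ \theta/\|\Delta^f/z\|\}$;
>
> &emsp;$z\leftarrow z+\Delta^c+t\Delta^f$; $\ \nu\leftarrow\nu-t$;
>
> **end while**.

**Lemma 5.1** *For every $\rho\ge1$, this algorithm recenters in at most $1+40\,\ell(\rho)$ iterations.*

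*Proof.* We show by induction that $z>0$, that the residual of $z$ is $\nu r^0$, and that $\|xy-\mu e\|\le\theta^2\mu$, where $\mu=\mu(\nu)$.

By (10), $\|\Delta^c/z\|\le2\theta^2$. So the step $\Delta=\Delta^c+t\Delta^f$ satisfies $\|\Delta/z\|\le\theta+2\theta^2$, and positivity is preserved. The new residual is $(\nu-t)r^0$, and the new vector of products is $\mu(\nu-t)e+\Delta x\,\Delta y$. Any one component of the second equation for $\Delta^f$ gives $t(\rho^2-1)\le2\theta\mu$. Therefore

$$\|\Delta x\,\Delta y\|\le\tfrac12(1+\theta^2)(\theta+2\theta^2)^2\mu\le\theta^2(1-2\theta)\mu\le\theta^2\mu(\nu-t),$$

which completes the induction.

Join $z$ to $z(\nu)$ by moving the products linearly from $xy$ to $\mu e$, with the residual fixed. By (10), this curve shows that $\|\log z-\log z(\nu)\|\le2\theta^2$.

In every iteration but the last, $\|\Delta/z\|\ge\theta-2\theta^2$. Since $|\log(1+u)|\ge|u|/(1+|u|)$ for $u>-1$, such an iteration satisfies

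$$\|\log z(\nu-t)-\log z(\nu)\|\ge\frac{\theta-2\theta^2}{1+\theta+2\theta^2}-4\theta^2>\frac1{40}.$$

These distances sum to at most $\ell(\rho)$. ∎

**Lemma 5.2** *We have $\ell(1)\le\sqrt{2\Psi}$. If $\rho\ge2+\Psi/n$, then $\ell(\rho)\le5\sqrt n\,(1+\lceil2\log_2\rho\rceil)$.*

*Proof.* Let $\zeta=\rho z^0-z^c$. The vector $z'-\zeta$ has the form $(\Delta x,M\Delta x)$, so $[z',z']\ge2[z',\zeta]-[\zeta,\zeta]$. Differentiating $xy=\mu e$ gives $x'/x+y'/y=(\mu'/\mu)e$. Hence

$$\mu\|z'/z\|^2=\frac{n\mu'^2}\mu-[z',z']\le\frac{n\mu'^2}\mu-2[z',\zeta]+[\zeta,\zeta]. \tag{11}$$

For $\rho=1$, we have $\mu\equiv1$, $z(1)-z(0)=\zeta$, and $[\zeta,\zeta]=-2\Psi$. Integrating (11) gives $\int_0^1\|z'/z\|^2d\nu\le2\Psi$, and the first claim follows.

Now let $\rho\ge2+\Psi/n$. Then $2n\le\|z^c\|_1\le\rho n$, and so $[\zeta,\zeta]\le2n\rho^2$. The points $z(\nu)$ and $\bar z=\nu\rho z^0+(1-\nu)z^c$ have the same residual, and $[\bar z,\bar z]\le2n\mu(\nu)$. As in [20, 22], monotonicity yields

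$$\nu\rho\|z(\nu)\|_1+(1-\nu)[z(\nu),z^c]=[z(\nu),\bar z]\le2n\mu(\nu). \tag{12}$$

Divide $[0,1]$ at the points $2^{-j}$, $1\le j\le\lceil2\log_2\rho\rceil$. On each resulting interval $[\nu_1,\nu_2]$,

$$\mu(\nu_2)\le2\mu(\nu_1),\qquad \frac{\nu_2-\nu_1}{\mu(\nu_1)}\le\rho^{-2}.$$

We also have

$$\rho\|z(\nu_1)\|_1\le6n\rho^2,\qquad [z(\nu_2),z^c]\le4n\rho^2.$$

For $\nu_1=0$ and $\nu_2=1$, these two bounds follow from $\|z^c\|_1\le\rho n$. Otherwise they follow from (12), because then $\nu_1\ge1/(2\rho^2)$ and $\nu_2\le1/2$, respectively. Consequently,

$$-[z(\nu_2)-z(\nu_1),\zeta]\le[z(\nu_2),z^c]+\rho\|z(\nu_1)\|_1\le10n\rho^2.$$

The integral of (11) over the interval is thus at most $(\log2+20+2)n\rho^2\le23n\rho^2$. By the Cauchy–Schwarz inequality, this piece of the path has length at most $\sqrt{23n}$. ∎

**Theorem 5.3** *If (1) is strictly feasible, then a deterministic algorithm that does not know $\Psi$ can recenter with*

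$$O\left(\min\left\{1+\sqrt\Psi,\ \sqrt n\,\log(2+\Psi/n)\right\}\right)$$

*Newton systems.*

*Proof.* Alternate between the iterations of two processes, and stop as soon as either reaches $\nu=0$. By Lemma 5.1, the result is then a recentered point.

The first process uses $\rho=1$ and needs $O(1+\sqrt\Psi)$ iterations. The second tries $\rho_j=2^{2^j}$ for $j=0,1,\dots$, abandoning the $j$th run after $1+200\sqrt n\,(1+2^{j+1})$ iterations. By Lemmas 5.1 and 5.2, it succeeds at the latest for the first $j$ with $\rho_j\ge2+\Psi/n$. The iteration limits grow geometrically, so their sum is $O(\sqrt n\log(2+\Psi/n))$. ∎

The lower bound follows from Theorem 4.3 by a suitable choice of dimension and accuracy.

**Theorem 5.4** *Given $\bar\Psi$, let $n'=\min\{n,\lfloor\bar\Psi/50\rfloor\}$ and $\epsilon=8(n'/\bar\Psi)^2$, and suppose that $n'\ge n_0$. Every deterministic algorithm that recenters on all strictly feasible instances of dimension $n$ with $\Psi\le\bar\Psi$ solves more than $N(n',\epsilon)$ Newton systems on one of them.*

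*Proof.* Note that $\epsilon\le8/2500<1/300$. Take the instances of Theorem 4.3 in dimension $n'$, and append $n-n'$ independent coordinates with the equations $y_i=x_i$. A Newton system for the enlarged problem reduces to one for the original problem.

Let $\mu_0=\epsilon/2$ and $x^0=y^0=\sqrt{\mu_0}\,e$. The appended coordinates contribute nothing to $\Psi$. On the first $n'$ coordinates, $(e,e)$ is feasible, so $(x^c-e)^T(y^c-e)\ge0$. This gives $e^T(x^c+y^c)\le n'(1+\mu_0)\le2n'$, and hence

$$\Psi\le2n'/\sqrt{\mu_0}=\bar\Psi.$$

The first $n'$ coordinates of a recentered point are feasible and have gap at most $\frac54n'\mu_0\le n'\epsilon$. They form an $\epsilon$-solution, so Theorem 4.3 applies. ∎

For $\bar\Psi\le50n$, the bound in Theorem 5.4 is $\Omega(\sqrt{\bar\Psi})$. For $\bar\Psi>50n$, we have $n'=n$ and $\log(1/\epsilon)\ge\log(\bar\Psi/n)$. Combining these observations with Theorem 5.3, and with the fact that $n$ products reveal $M$, we obtain our final result.

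**Corollary 5.5** *Let $n\ge n_0$. Among deterministic algorithms that access $M$ only through Newton systems, the least worst-case number of systems needed to recenter on strictly feasible instances with $\Psi\le\bar\Psi$ is*

*(i) $\Theta(\sqrt{\bar\Psi})$ if $50n_0\le\bar\Psi\le50n$;*

*(ii) within a factor $O(\log n)$ of $\min\{\sqrt n\log(\bar\Psi/n),\,n\}$ if $\bar\Psi>50n$.*
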